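# LEAST FAVORABLE ERROR LAWS FOR PARAMETRIC APUB

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parametric Average Percentile Upper Bound (APUB) optimization selects a decision and reports a bootstrap upper bound on its expected cost. Its coverage theory rests on a normal approximation. We ask which law of the estimation error makes the bound least reliable in finite samples. For a symmetric log-concave error law and costs convex in the parameter, this amounts to minimizing the mass that a measure gives to its own zonoid region. We prove that, in every dimension and at every level $\gamma\le1/2$, the minimizers are exactly the uniform laws on ellipsoids. At $\gamma=1/2$ this extends the Busemann–Petty centroid inequality to even log-concave measures. At higher levels we prove the same bound for elliptical and product laws, and show that no symmetric log-concave law fails more than 1.09 times as often as the ellipsoid. Exact extremality above $1/2$ remains open in general. The method also gives sharp bounds for wet parts and random polytopes of arbitrary log-concave measures.

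## 1 INTRODUCTION

A planner with a small pilot sample has to choose an action and say how much it may cost. The same few observations serve both purposes, so the chosen action tends to be one whose cost was underestimated. With so little data, the estimation error may also be far from normal.

Parametric APUB (Anonymous, 2027), which builds on Liu et al. (2026), is designed for this situation. It minimizes the average of the bootstrap cost percentiles above a level $\gamma$ and reports the minimum as a cost certificate. In regular problems its coverage converges to a normal probability larger than $\gamma$. That limit erases the shape of the error law, although small samples are the reason for using the method.

We ask how much the shape matters. Among symmetric log-concave error laws, which is least favorable to the certificate, and what coverage remains under it? The answer is not apparent, because the law plays two roles. It generates the error to be covered, and through the bootstrap it also determines the protection against that error.

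**An isoperimetric formulation.** For an error law $\mu$ on $\mathbb R^q$, the coverage guaranteed across convex costs is $\mu(Z_\gamma(\mu))$, where $Z_\gamma(\mu)$ is a zonoid region. Classical centroid inequalities bound the Lebesgue volume of such a region. They do not settle our question: symmetrizing a density shrinks the region, but it also moves mass toward it. We instead transport $\mu$ to the uniform law on a convex body and control what the transport does to tail averages.

**Results and scope.** The uniform law on a ball is exactly least favorable when $\gamma\le1/2$. It is least favorable at every level among elliptical and product laws. Over the whole class, at every level and in every dimension, it determines the largest failure probability to within nine percent. With one parameter the worst-case coverage is exactly $\gamma$, and with two or more it is strictly smaller. These results concern the generative bootstrap with location-type errors. They do not cover weighted-likelihood fits or mixture models.

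## 2 Related work

**Coverage of optimized bounds.** Liu et al. (2026) and Anonymous (2027) study the asymptotic coverage of APUB. Wu et al. (2018) give limits for posterior risk functionals, and Duchi et al. (2021) calibrate divergence-based robust bounds. All of these analyses pass through a Gaussian limit. The duality between conditional value-at-risk (CVaR) and robust optimization, which we use in Section 3, is standard (Bertsimas & Brown, 2009).

**Zonoid regions and centroid inequalities.** Zonoid regions are due to Koshevoy & Mosler (1997). For uniform laws they are Ulam floating bodies (Huang et al., 2019; Molchanov & Turin, 2021). Ellipsoids minimize the relative volume of centroid bodies (Petty, 1961) and of their $L_p$ versions (Lutwak et al., 2000). There are extensions to densities (Paouris & Pivovarov, 2012; Haddad et al., 2019) and to law-invariant centroid bodies (*Shadow systems and $L^p$-centroid bodies*, 2026). These results measure the resulting body by Lebesgue volume. Ours measures it by the log-concave law that generated it.

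**Depth under log-concavity.** Giannopoulos & Tziotziou (2025) bounded the mass of the points of half-space depth at most $t$ by $C_qt^{1/(8q)}$. Pafis (2026a) obtained the optimal exponent $2/(q+1)$ with a dimension-dependent constant, and Pafis (2026b) gave the corresponding bounds for random polytopes. Theorem 4 gives sharp comparisons for both quantities. Our transport is the radial map associated with the convex body of Ball (1988), whose Lipschitz properties were studied by Milman & Sodin (2008). We use the concavity of its scaling factor. The use of Grünbaum's inequality to compare tail averages with quantiles follows Huang et al. (2019).

## 3 Parametric APUB with log-concave errors

### 3.1 Bootstrap fits and the certified region

Let $\mathcal S_q$ be the set of laws on $\mathbb R^q$ with an even log-concave density. Suppose that the fitting error has the same law $\mu\in\mathcal S_q$ under every parameter. The original fit and a parametric bootstrap refit are then

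$$\widehat\theta=\theta_0+\varepsilon,\qquad \widetilde\theta=\widehat\theta+\varepsilon^*,\qquad \varepsilon,\varepsilon^*\overset{\rm iid}\sim\mu .$$

This holds at every sample size for sample means and full-rank least squares with a known symmetric log-concave noise law.

Assume that the expected cost $H(x,\theta)$ is convex in $\theta$ and integrable under the bootstrap. A newsvendor with unknown demand location is an example. Ideal APUB minimizes

$$U_\gamma(x)=\mathrm{CVaR}_\gamma\big(H(x,\widetilde\theta)\mid\widehat\theta\,\big),\qquad \mathrm{CVaR}_\gamma(Y)=\frac1{1-\gamma}\int_\gamma^1F_Y^{-1}(u)\,du,$$

where $0<\gamma<1$. The zonoid region is the convex body

$$Z_\gamma(\mu)=\Big\{\mathbb E[g(\varepsilon)\varepsilon]:\ 0\le g\le\tfrac1{1-\gamma},\ \mathbb Eg(\varepsilon)=1\Big\}.\tag{1}$$

The maximum of a linear form $P$ on this body is $\mathrm{CVaR}_\gamma(P(\varepsilon))$. For $P\ne0$, the only maximizing weight $g$ is the normalized indicator of a half-space.

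**Proposition 1 (Guaranteed coverage).** *With probability at least $\mu(Z_\gamma(\mu))$, the bound $H(x,\theta_0)\le U_\gamma(x)$ holds for all $x$. For $H(x,\theta)=\langle x,\theta\rangle+\|x\|^2/2$ on the unit ball and $\theta_0=0$, coverage at the APUB optimizer is exactly $\mu(Z_\gamma(\mu))$.*

The example is a mean–variance problem with no true excess return. Its optimum is unique, but the fitted cost has zero variance there, so the regular limit theorem does not apply.

### 3.2 The extremal problem

Write $|K|$ for volume, and $Z_\gamma(K)$ for the zonoid region of the uniform law on $K$. Define the worst-case coverage and the coverage under the ball by

$$W_q(\gamma)=\inf_{\mu\in\mathcal S_q}\mu(Z_\gamma(\mu)),\qquad \beta_q(\gamma)=\mathrm{CVaR}_\gamma(X_1)^q,\tag{2}$$

where $X$ is uniform on the unit ball of $\mathbb R^q$. Put $\beta_q(\gamma)=0$ for $\gamma\le0$. Coverage is invariant under invertible linear maps, so every centered ellipsoid gives $\beta_q(\gamma)$.

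## 4 THEORY: FROM RADIAL TRANSPORT TO WORST-CASE COVERAGE

The argument first replaces $\mu$ by a convex body and then replaces the body by a ball. Three propositions supply these steps. All proofs are in Appendix A.

**Proposition 2 (Radial transport).** *Let $\mu$ have a log-concave density, and suppose that the interior $\Omega$ of its support contains $0$. There are an open convex set $K\ni0$ of volume one and a concave function $w:K\to(0,\infty)$ such that $T(u)=u/w(u)$ is a bijection onto $\Omega$ that carries the uniform law on $K$ to $\mu$. Moreover:*

*(a) If $L\ni0$ is closed and convex, then $T^{-1}(L)$ is convex.*

*(b) If $P$ is linear and $s=P(Tz)>0$, some closed half-space $J$ with $z\in\partial J$ satisfies $|K\cap J|\le\mu\{P\ge s\}$.*

*(c) If $\mu$ is even, then $K=-K$ and $w$ is even. If $\mu$ is orthogonally invariant, so are $K$ and $w$.*

**Proposition 3 (Uniform errors).** *Every convex body $K$ satisfies $|Z_\gamma(K)|\ge\beta_q(\gamma)|K|$, with equality only for ellipsoids.*

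Proposition 3 follows from the classical symmetrization argument and is included for completeness. The main new step is the next inclusion. It is not automatic, since $T$ is nonlinear and does not preserve barycenters.

**Proposition 4 (Transport of tail averages).** *If $\mu\in\mathcal S_q$ and $\gamma\le1/2$, then $T(Z_\gamma(K))\subseteq Z_\gamma(\mu)$.*

**Theorem 1 (Least favorable law).** *For every $q\ge1$, $0<\gamma\le1/2$ and $\mu\in\mathcal S_q$,*

$$\mu(Z_\gamma(\mu))\ge\beta_q(\gamma).\tag{3}$$

*Equality holds if and only if $\mu$ is uniform on an ellipsoid.*

At $\gamma=1/2$ the region is the centroid body $\Gamma\mu$, whose support function is $\mathbb E|\langle\cdot,\varepsilon\rangle|$. With $v_q$ the volume of the unit ball, the theorem reads

$$\mu(\Gamma\mu)\ge\Big(\frac{2v_{q-1}}{(q+1)v_q}\Big)^q .$$

For uniform $\mu$ this is the Busemann–Petty centroid inequality for symmetric convex bodies.

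**Theorem 2 (Coverage at every level).** *Let $c_q=\frac12(1+1/q)^q<e/2$. For all $q\ge1$ and $\gamma\in(0,1)$,*

$$\beta_q\big(1-c_q(1-\gamma)\big)\le W_q(\gamma)\le\beta_q(\gamma),\tag{4}$$

$$1\le\frac{1-W_q(\gamma)}{1-\beta_q(\gamma)}\le c_q^{2/(q+1)}<1.09 .\tag{5}$$

*Furthermore $W_1(\gamma)=\gamma$, whereas $W_q(\gamma)\le1-(1-\gamma)^{2/(q+1)}<\gamma$ for $q\ge2$.*

Thus the extra protection gained by averaging percentiles pays for optimization against exactly one unknown parameter. For more parameters, (4) determines the tail mass $1-\gamma$ needed for a prescribed coverage to within a factor $1.36$.

**Theorem 3 (Independent spherical blocks).** *Suppose $\mu\in\mathcal S_q$ is an invertible linear image of a product of orthogonally invariant laws. Then (3) holds for every $\gamma\in(0,1)$.*

This includes all elliptical laws in $\mathcal S_q$ and all laws in $\mathcal S_q$ with independent coordinates.

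The transport also gives sharp results without symmetry. The depth of a point is the smallest mass of a closed half-space containing it. Let $\omega_\mu(t)$ be the mass of the *wet part*, the set of points of depth at most $t$. Write $\omega_K$ when $\mu$ is uniform on $K$.

**Theorem 4 (Wet parts and finite ensembles).** *Let $\mu$ have any log-concave density on $\mathbb R^q$, and let $D$ be the centered ball of volume one.*

*(a) There is a convex body $K$ with $\omega_\mu(t)\le\omega_K(t)$ for all $t<1/e$. Consequently $\limsup_{t\downarrow0}\omega_\mu(t)/\omega_D(t)\le1$.*

*(b) Let $o$ be interior to the support and let $B\ge q$. For independent $\varepsilon_i\sim\mu$ and independent $X_i$ uniform on $D$,*

$$\mathbb E\,\mu\big(\mathrm{conv}\{o,\varepsilon_1,\dots,\varepsilon_B\}\big)\ge\mathbb E\,\big|\mathrm{conv}\{0,X_1,\dots,X_B\}\big| .$$

Part (b) describes the highest APUB levels. If an ensemble consists of the original fit and $B$ refits, and $\gamma\ge B/(B+1)$, the objective is the largest fitted cost. The proof of Proposition 1 then applies with $\mathrm{conv}\{0,\varepsilon_1^*,\dots,\varepsilon_B^*\}$ in place of $Z_\gamma(\mu)$, so the ball is again exactly least favorable in $\mathcal S_q$.

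## 5 Numerical values

Table 1 evaluates the formulas, with intervals from (4) rounded outward. For Gaussian errors the guarantee is $\mathbb P\{\chi_q^2\le\kappa_\gamma^2\}$, where $\kappa_\gamma=\phi(\Phi^{-1}(\gamma))/(1-\gamma)$.

Table 1: Regular limiting coverage, and guaranteed coverage under Gaussian and worst-case errors.

| | $\gamma=.5$ | $\gamma=.8$ | $\gamma=.95$ |
|---|---|---|---|
| Regular limit $\Phi(\kappa_\gamma)$ | .788 | .919 | .980 |
| $q=1$, Gaussian | .575 | .838 | .961 |
| $q=1$, worst case | .500 | .800 | .950 |
| $q=2$, Gaussian | .273 | .625 | .881 |
| $q=2$, worst case | .180 | [.455, .491] | [.764, .782] |
| $q=3$, Gaussian | .112 | .419 | .765 |
| $q=3$, worst case | .053 | [.207, .249] | [.522, .555] |

To guarantee 80% coverage with two parameters, $\gamma>.956$ is necessary and $\gamma=.962$ suffices. The lower bounds hold at every sample size. The ball itself arises from a single observation with uniform noise, while the Gaussian rows describe the large-sample limit for a sample mean.

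## 6 Conclusion

The finite-sample reliability of parametric APUB leads to an affine isoperimetric problem for log-concave measures. We solve it for all symmetric laws at levels up to $1/2$, for elliptical and product laws at all levels, and to within nine percent of the failure probability otherwise. We conjecture that $W_q(\gamma)=\beta_q(\gamma)$ also holds for $q\ge2$ and $\gamma>1/2$, but have not proved it.

## A TECHNICAL RESULTS AND PROOFS

We begin with the first three propositions. Two lemmas on linear forms then lead to Proposition 4, and the theorems follow.

### A.1 Proof of Proposition 1

If $-\varepsilon\in Z_\gamma(\mu)$, some weight $g$ in (1) satisfies $\theta_0=\mathbb E^*[g(\varepsilon^*)\widetilde\theta]$, where $\mathbb E^*$ integrates over $\varepsilon^*$. Jensen's inequality and the dual formula for CVaR give, for every $x$,

$$H(x,\theta_0)\le\mathbb E^*[g(\varepsilon^*)H(x,\widetilde\theta)]\le U_\gamma(x).$$

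By symmetry this event has probability $\mu(Z_\gamma(\mu))$.

In the example, $U_\gamma(x)=\max_{y\in Z_\gamma(\mu)}\langle x,\varepsilon+y\rangle+\|x\|^2/2$. If $-\varepsilon\notin Z_\gamma(\mu)$, separation gives a direction in which the first term is negative. Hence $\min U_\gamma<0$, while every true cost is nonnegative. □

### A.2 Proof of Proposition 2

Take the density $f$ to vanish outside $\Omega$. For $\lambda>0$ put

$$G(u,\lambda)=q\int_0^{1/\lambda}r^{q-1}f(ru)\,dr=q\int_\lambda^\infty s^{-q-1}f(u/s)\,ds .$$

The Borell–Brascamp–Lieb theorem states that if $F\ge0$ and $F^{-1/(q+1)}$ is convex, then the integral of $F$ over one coordinate has convex $(-1/q)$-th power (Brascamp & Lieb, 1976). Here $s f(u/s)^{-1/(q+1)}$ is the perspective of a convex function, and the constraint $s>\lambda$ is convex. Therefore $G^{-1/q}$ is jointly convex.

Let $K=\{u:G(u,0+)>1\}$. It is the projection of the convex set $\{G>1\}$, it contains $0$, and it is open by Fatou's lemma. The function $G(u,\cdot)$ is continuous and tends to zero at infinity. It is constant while $u/\lambda\notin\Omega$ and strictly decreasing afterwards. For $u\in K$ there is thus a unique $w(u)>0$ with $G(u,w(u))=1$. Convexity of $\{G\ge1\}$ makes $w$ concave.

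For $u\in K$ on the ray of a unit vector $n$, the defining equation becomes

$$\|u\|^q=q\int_0^{\|Tu\|}r^{q-1}f(rn)\,dr .$$

So $T$ maps each ray of $K$ increasingly onto the corresponding ray of $\Omega$. By polar coordinates it carries Lebesgue measure on $K$ to $\mu$. In particular $|K|=1$. Part (c) follows from the construction.

For (a), write $L$ as an intersection of half-spaces $\{P\le s\}$ with $s\ge0$. Each has the convex preimage $\{P-sw\le0\}$.

For (b), the convex function $P-sw$ vanishes at $z$ and is negative at $0$. It therefore has a subgradient $\Lambda\ne0$ at $z$. On $K\cap\{\Lambda\ge\Lambda(z)\}$ we have $P-sw\ge0$, that is, $P\circ T\ge s$. □

### A.3 Proof of Proposition 3

**Step 1: the inequality.** Fix a direction and write $K=\{(y,t):|t-m(y)|\le\ell(y)\}$. Its Steiner symmetral is $K^*=\{(y,s):|s|\le\ell(y)\}$.

Let $g$ be an admissible weight on $K^*$ with barycenter $(\bar y,\bar s)$. The weights $g^\pm(y,t)=g(y,\pm(t-m(y)))$ are admissible on $K$. Their barycenters are $(\bar y,\bar m\pm\bar s)$, where $\bar m$ is the $g$-weighted mean of $m$. The chord of $Z_\gamma(K)$ over $\bar y$ thus has length at least $2|\bar s|$, which proves

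$$Z_\gamma(K^*)\subseteq Z_\gamma(K)^* .\tag{6}$$

Suitable repeated symmetrizations converge to a ball (Schneider, 2014), and $Z_\gamma(K)$ depends continuously on $K$. The inequality follows.

**Step 2: equality.** If $K$ is extremal, (6) is an equality in every direction. Fix $y_0$ in the interior of the projection of $K$, and an affine function $\lambda\ge\ell$ with $\lambda(y_0)=\ell(y_0)$. By continuity, some $\tau\in(-1,1)$ makes $\{s\ge\tau\lambda(y)\}$ cut off the fraction $1-\gamma$ of $K^*$. Let $g$ be the normalized indicator of this cap.

Its barycenter is the top of its chord in $Z_\gamma(K^*)$. Equality in (6) then puts the barycenter of $g^+$ on the boundary of $Z_\gamma(K)$. Hence $g^+$ is the normalized indicator of a half-space, and $m+\tau\lambda$ is affine near $y_0$.

It follows that the midpoints of every family of parallel chords lie in a hyperplane. By Brunn's characterization (Schneider, 2014), $K$ is an ellipsoid. □

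### A.4 Inequalities for one and two linear forms

For a symmetric integrable variable $Y$, let $Q$ be the quantile function of $|Y|$. Symmetry gives

$$\mathrm{CVaR}_\gamma(Y)=\frac1{2(1-\gamma)}\int_{|2\gamma-1|}^1Q(v)\,dv .\tag{7}$$

When $\gamma\le1/2$, write $a=2\gamma$ and $b=1-a$. Then

$$M(Y):=(1+b)\,\mathrm{CVaR}_\gamma(Y)=\int_b^1Q=\min_{t\ge0}\{at+\mathbb E(|Y|-t)_+\},\tag{8}$$

with the minimum attained at $t=Q(b)$. Also $M(Y)\ge\mathbb E[|Y|;A]$ for every event $A$ of probability $a$.

**Lemma 1 (Scalar bounds).** *Let $Y$ have an even log-concave density.*

*(i) For any $\gamma\in(0,1)$ and $s>\mathrm{CVaR}_\gamma(Y)$, we have $\mathbb P\{Y\ge s\}<(1-\gamma)/2$.*

*For $\gamma\le1/2$ and $t=Q(b)$:*

*(ii) If $|Y|\le1$, then $\mathrm{CVaR}_\gamma(Y)\le1/2$.*

*(iii) $\mathbb E[Y^2;|Y|<t]\le b^3\,\mathbb EY^2$.*

*(iv) $M(Y)^2\le\min\{3/4,\,8a/9\}\,\mathbb EY^2$.*

*(v) If $b\ge0.46$, then $\mathrm{CVaR}_\gamma(Y)\le t$.*

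*Proof.* The density of $|Y|$ is nonincreasing, so $Q$ is convex and $Q(0)=0$.

The measure integrating $Q$ in (7) has mass at most one and first moment $\gamma$. Put the missing mass at zero. Jensen's inequality gives $\mathrm{CVaR}_\gamma(Y)\ge Q(\gamma)$. Since $\mathbb P\{Y\ge Q(\gamma)\}=(1-\gamma)/2$ and the density is positive near $Q(\gamma)$, (i) follows.

Part (ii) follows from $Q(v)\le v$, and (iii) from $Q(bv)\le bQ(v)$.

For (iv), a nonincreasing density is a mixture of uniform densities. Thus $|Y|=S\xi$, with $\xi$ uniform on $[0,1]$ and independent of $S\ge0$. Put $p=\mathbb P\{|Y|\ge t\mid S\}$, so that $\mathbb Ep=a$. Then $M(Y)=\frac12\mathbb E[Sp(2-p)]$ and $\mathbb ES^2=3\mathbb EY^2$. Apply Cauchy–Schwarz and the bound $p^2(2-p)^2\le\min\{1,32p/27\}$.

For (v), the survival function of $|Y|$ is log-concave, so $\mathbb P\{|Y|>y\}\le a^{y/t}$ for $y\ge t$. Hence $M(Y)\le t\,(a+a/\log(1/a))$. For $a\le0.54$ the factor in parentheses is below $1.42$, and $1+b\ge1.46$. □

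**Lemma 2 (Absolute products).** *Let $(P,R)$ have an even log-concave density on $\mathbb R^2$. After multiplying $P$ and $R$ by suitable positive constants,*

$$\mathbb E|PR|\ge\frac\delta2\,\mathbb E(P^2+R^2)+\frac k2\,\mathbb E(P+R)^2\tag{9}$$

*for every $(\delta,k)$ on the segment from $(0,\frac5{12})$ to $(\frac5{16},\frac16)$.*

*Proof.* **Step 1: reduce to a planar body.** Let $f$ be the joint density. By Ball (1988), $n\mapsto(4\int_0^\infty r^3f(rn)\,dr)^{1/4}$ is the radial function of a symmetric convex body $C$. Polar coordinates give $\mathbb E\Psi(P,R)=\int_C\Psi$ for every $\Psi$ homogeneous of degree two. Rescale the axes so that $(1,0)$ and $(0,1)$ lie on $\partial C$. This changes the identity only by a positive factor. By symmetry it suffices to integrate over the upper half of $C$.

**Step 2: bound each quadrant.** In the first quadrant put $u=x+y$ and $v=x-y$. The segment from $(x,y)\in C$ to $(0,-1)$ meets the horizontal axis at $x/(1+y)\le1$, so $v\le1$. Likewise $v\ge-1$. The quadrant also contains the triangle with vertices $0$, $(1,0)$, $(0,1)$. It therefore has the form

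$$\{|v|\le1,\ |v|\le u\le1+\varphi(v)\}$$

with $\varphi\ge0$ concave. Let $m=\frac12\int_{-1}^1\varphi$, and note that $dx\,dy=\frac12du\,dv$. Then

$$I:=\iint u^2\,dx\,dy\ge\frac{(1+m)^3}3-\frac1{12}\ge\frac14+m+m^2,$$

$$J:=\iint v^2\,dx\,dy=\frac1{12}+\frac12\int_{-1}^1v^2\varphi\le\frac13\Big(\frac14+m\Big).$$

The first bound is Jensen's inequality. The second is Chebyshev's integral inequality, since the even part of $\varphi$ is nonincreasing in $|v|$. The same bounds hold in the second quadrant with $|x|$ in place of $x$.

**Step 3: combine the quadrants.** Mark the first and second quadrants by $+$ and $-$. Four times the integrated difference of the two sides of (9) equals

$$(1-\delta-2k)I_+-(1+\delta)J_++(1-\delta)I_--(1+\delta+2k)J_- .$$

At $(0,\frac5{12})$ this is at least

$$\tfrac16m_+^2-\tfrac16(\tfrac14+m_+)+\tfrac7{18}(\tfrac14+m_-)\ge\tfrac16(m_+-\tfrac12)^2+\tfrac1{72}>0 .$$

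At $(\frac5{16},\frac16)$ it is at least

$$\tfrac{17}{48}m_+^2-\tfrac1{12}(\tfrac14+m_+)+\tfrac5{36}(\tfrac14+m_-)\ge\tfrac{17}{48}m_+^2-\tfrac1{12}m_++\tfrac1{72}>0,$$

because the last quadratic has negative discriminant. Inequality (9) is affine in $(\delta,k)$, so it holds on the whole segment. □

### A.5 Proof of Proposition 4

Let $V$ be uniform on $K$. A linear form written without an argument is evaluated at $V$. Fix $z\in Z_\gamma(K)$, which lies in $K$ because it is the barycenter of a law on $K$. By (8), every linear form $\Lambda$ satisfies

$$(1+b)\Lambda(z)\le M(\Lambda).\tag{10}$$

We must show $P(Tz)\le\mathrm{CVaR}_\gamma(P(TV))$ for every linear $P$. The right side is nonnegative, so assume $P(z)>0$.

**Step 1: reduce to two linear forms.** Take a supporting affine majorant of $w$ at $z$. Its value $c$ at the origin is positive, so it has the form $c(1-R)$ with $R$ linear. Evenness of $w$ gives

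$$0<w(u)\le c\,(1-|R(u)|)\quad(u\in K),\qquad w(z)=c(1-\rho),\qquad \rho:=R(z)\ge0 .$$

Put $Y=cP(TV)$ and $h=\mathrm{CVaR}_\gamma(Y)$. Then $Y$ has an even log-concave density, and $|Y|\ge|P|/(1-|R|)$. The goal becomes

$$h\ge\frac{P(z)}{1-\rho}.\tag{11}$$

For later use we also show that (11) is strict unless $R=0$.

**Step 2: the case $b\ge0.46$.** Let $t$ be the $b$-quantile of $|Y|$. Lemma 1(v) gives $0\le h\le t$, so

$$(|Y|-t)_+\ge\frac{(|P|+t|R|-t)_+}{1-|R|}\ge(|P+hR|-t)_+ .$$

By (8) and (10),

$$(1+b)h=at+\mathbb E(|Y|-t)_+\ge M(P+hR)\ge(1+b)(P(z)+h\rho),$$

which is (11). If $R\neq0$, the denominator above is almost surely less than one. Equality would then force $|Y|\le t$ almost surely, contradicting $a>0$.

**Step 3: a product bound for $b<0.46$.** Let $A$ be the event that $|P|$ is at least its $b$-quantile. We claim

$$\mathbb E[|PR|;A]\ge(1+b)P(z)R(z).\tag{12}$$

This is trivial for $R=0$, and it is unchanged by positive rescalings of $P$ and $R$. If the two forms are linearly independent, scale them as in Lemma 2. Otherwise $\rho\ge0$ allows us to take $R=P$, and (9) holds because $\delta+2k\le1$.

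Cauchy–Schwarz and Lemma 1(iii) give

$$\mathbb E[|PR|;A^c]\le b^{3/2}\sqrt{\mathbb EP^2\,\mathbb ER^2}\le\tfrac12b^{3/2}\,\mathbb E(P^2+R^2).$$

Next, $4P(z)R(z)\le(P(z)+R(z))^2$. Hence (10) and Lemma 1(iv) give

$$(1+b)P(z)R(z)\le\frac{M(P+R)^2}{4(1+b)}\le\frac{k(b)}2\,\mathbb E(P+R)^2,\qquad k(b)=\frac{\min\{\frac38,\frac49(1-b)\}}{1+b}.$$

Put $\tau=b/0.46$. In view of (9), the claim follows from

$$b^{3/2}\le\tfrac5{16}\tau,\qquad k(b)\le\tfrac5{12}-\tfrac14\tau .$$

The first inequality holds because $0.46^{3/2}<5/16$. For the second, $k$ is convex on each of $[0,5/32]$ and $[5/32,0.46]$. Its values at the three endpoints are $3/8$, $12/37$ and $12/73$. They lie below the corresponding values $5/12$, $0.331\ldots$ and $1/6$ of the right side. This proves (12).

**Step 4: conclude for $b<0.46$.** Since $|R|<1$, Lemma 1(ii) gives $\rho\le\mathrm{CVaR}_\gamma(R)\le1/2$. The tangent to $1/(1-r)$ at $\rho$ yields

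$$|Y|\ge\frac{|P|\,(1-2\rho+|R|)}{(1-\rho)^2}.$$

Integrate over $A$ and use $1-2\rho\ge0$, (10) and (12):

$$(1+b)h\ge\frac{(1-2\rho)M(P)+\mathbb E[|PR|;A]}{(1-\rho)^2}\ge\frac{(1+b)P(z)}{1-\rho}.$$

If $R\ne0$, the tangent inequality is almost surely strict, and so is (11). □

### A.6 Proof of Theorem 1

Propositions 2–4 give

$$\mu(Z_\gamma(\mu))=|T^{-1}(Z_\gamma(\mu))|\ge|Z_\gamma(K)|\ge\beta_q(\gamma).$$

Ellipsoids attain equality by linear invariance.

Conversely, suppose equality holds. The convex set $T^{-1}(Z_\gamma(\mu))$ contains the convex body $Z_\gamma(K)$ and has the same volume, so the two coincide. For $z\in\partial Z_\gamma(K)$, the point $Tz$ then lies on $\partial Z_\gamma(\mu)$. A supporting form $P$ there gives equality in (11). Hence $R=0$ and $w(z)=\max w=w(0)$.

It follows that $Z_\gamma(\mu)=Z_\gamma(K)/w(0)$, so $M(P\,w(0)/w(V))=M(P)$ for every linear $P$. Since $w\le w(0)$, this forces $w=w(0)$ wherever $|P|$ exceeds its $b$-quantile. Choosing $P$ to support $K$ at the end of a ray shows that $w=w(0)$ near the end of every ray. By concavity $w$ is constant. Thus $\mu$ is uniform on a dilate of $K$, which is an ellipsoid by Proposition 3. □

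### A.7 Proof of Theorem 2

**Step 1: transport with a change of level.** The upper bound in (4) is the example of the ball. For the lower bound put $\alpha=1-\gamma$ and $\gamma'=1-c_q\alpha$, and assume $\gamma'>0$. By Proposition 3 it suffices to show $T(Z_{\gamma'}(K))\subseteq Z_\gamma(\mu)$.

Suppose $z\in Z_{\gamma'}(K)$ and $Tz\notin Z_\gamma(\mu)$. Some linear $P$ has $s=P(Tz)>\mathrm{CVaR}_\gamma(P(\varepsilon))\ge0$. Lemma 1(i) and Proposition 2(b) give a linear $\Lambda\ne0$ with

$$|K\cap\{\Lambda\ge\Lambda(z)\}|<\alpha/2 .$$

Let $C$ be the cap of $K$ of volume $c_q\alpha$ on which $\Lambda$ is largest. Its centroid maximizes $\Lambda$ on $Z_{\gamma'}(K)$, so it lies in $\{\Lambda\ge\Lambda(z)\}$. A half-space containing the centroid of a convex body contains at least the fraction $(q/(q+1))^q$ of its volume (Grünbaum, 1960). The displayed volume is therefore at least $(q/(q+1))^qc_q\alpha=\alpha/2$, a contradiction.

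This proves (4). For $q=1$ we have $c_1=1$ and $\beta_1(\gamma)=\gamma$, which gives all the claims in that dimension.

**Step 2: the failure probability of the ball.** Let $q\ge2$. Let $t$ be the $(1-\alpha)$-quantile of $X_1$, and put $r=\mathbb E[X_1\mid X_1\ge t]$ and $\psi(\alpha)=1-r^q$. The density of $X_1$ is proportional to $(1-x^2)^{(q-1)/2}$. Integration by parts gives

$$(q+1)\,\mathbb E[X_1(X_1-t)\mid X_1\ge t]=\mathbb E[1-X_1^2\mid X_1\ge t].$$

Jensen's inequality then gives $(q+1)r(r-t)\le1-r^2$. Since $\alpha\,dr/d\alpha=t-r$,

$$\alpha\psi'(\alpha)=qr^{q-1}(r-t)\le\frac{q\,r^{q-2}(1-r^2)}{q+1}\le\frac2{q+1}\int_r^1qs^{q-1}ds=\frac{2\psi(\alpha)}{q+1}.$$

Extend $\psi$ by the value one for $\alpha\ge1$. Then $\psi(\alpha)\alpha^{-2/(q+1)}$ is nonincreasing, so

$$\psi(c_q\alpha)\le c_q^{2/(q+1)}\psi(\alpha),\qquad \psi(\alpha)\ge\alpha^{2/(q+1)}\qquad(0<\alpha<1).$$

With (4), these prove the remaining inequalities apart from the numerical constant. For $q=2,\dots,6$, the values of $c_q^{2/(q+1)}$ are below $1.082$, $1.089$, $1.084$, $1.076$ and $1.069$. For $q\ge7$ they are below $(e/2)^{1/4}<1.08$. □

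### A.8 Proof of Theorem 3

By linear invariance, assume $\mu$ is the product itself. Proposition 2 gives a ball $K_j$, a radial concave function $w_j$ and a map $T_j$ for each block. Let $K=\prod_jK_j$ and $T=(T_j)_j$, and let $V$ be uniform on $K$. By Proposition 3 it suffices to prove $T(Z_\gamma(K))\subseteq Z_\gamma(\mu)$.

The body $Z_\gamma(\mu)$ is convex and invariant under orthogonal maps of each block. Along with any point, it therefore contains all points whose block norms are no larger. In particular, we need only consider $z\in\partial Z_\gamma(K)$.

Such a point is $z=\mathbb E[V\mid V\in A]$ for a cap $A=K\cap\{\sum_j\lambda_j\langle n_j,u_j\rangle\ge\tau\}$ of volume $1-\gamma$, with $\lambda_j\ge0$ and unit vectors $n_j$. By symmetry $z_j=s_jn_j$ for some scalars $s_j$. The point $y=\mathbb E[TV\mid V\in A]$ belongs to $Z_\gamma(\mu)$.

Reflecting block $j$ in $n_j^\perp$ maps $A\cap\{\langle n_j,u_j\rangle<0\}$ into $A$. This set and its image cancel in both $s_j$ and $\langle n_j,y_j\rangle$. On the remainder $A_j$ we have $\langle n_j,u_j\rangle\ge0$.

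The function $\varphi_j(s)=s/w_j(sn_j)$ vanishes at zero. It is convex for $s\ge0$, being a product of nonnegative nondecreasing convex functions. Radial monotonicity of $w_j$ and Jensen's inequality, with the missing mass placed at zero, give

$$\|y_j\|\ge\langle n_j,y_j\rangle\ge\frac1{1-\gamma}\int_{A_j}\varphi_j(\langle n_j,u_j\rangle)\,du\ge\varphi_j(s_j)=\|T_jz_j\| .$$

Hence $Tz\in Z_\gamma(\mu)$. □

### A.9 Proof of Theorem 4

For (a), place the origin at the mean of $\mu$. Every closed half-space containing it has mass at least $1/e$ (Lovász & Vempala, 2007). If $Tz$ has depth at most $t<1/e$, some linear $P$ has $\mu\{P\ge P(Tz)\}\le t$, and necessarily $P(Tz)>0$. By Proposition 2(b), $z$ has depth at most $t$ in $K$. Thus $\omega_\mu(t)\le\omega_K(t)$.

For $q\ge2$, the ratio $\omega_K(t)/t^{2/(q+1)}$ converges to a positive dimensional constant times the affine surface area of $K$ (Schütt & Werner, 1990). Among bodies of volume one, this area is maximized by $D$ (Schneider, 2014). For $q=1$ all these wet parts have mass $2t$. This proves (a).

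For (b), place the origin at $o$ and write $\varepsilon_i=TV_i$ with $V_i$ uniform on $K$. Proposition 2(a) gives

$$\mu\big(\mathrm{conv}\{0,\varepsilon_1,\dots,\varepsilon_B\}\big)\ge|\mathrm{conv}\{0,V_1,\dots,V_B\}| .$$

For a convex body $C\subset\mathbb R^B$ and independent columns with densities at most one, the expected volume of $[V_1\cdots V_B]C$ is smallest when the columns are uniform on $D$ (Paouris & Pivovarov, 2012). Take $C=\mathrm{conv}\{0,e_1,\dots,e_B\}$. □

### A.10 Additional properties

With one parameter, symmetry can be dropped by using the reflected refit $\widehat\theta-\varepsilon^*$. The proof of Proposition 1 then gives coverage at least $\mu(Z_\gamma(\mu))$ for skewed $\mu$ as well.

**Proposition 5 (Skewed scalar errors).** *Every log-concave law on $\mathbb R$ with density $f$ satisfies $\mu(Z_\gamma(\mu))\ge\gamma$.*

*Proof.* Let $F$ be the distribution function and $\alpha=1-\gamma$. For $0\le s\le\gamma$, let $m_s$ be the conditional mean on $I_s=[F^{-1}(s),F^{-1}(s+\alpha)]$. Then $Z_\gamma(\mu)=[m_0,m_\gamma]$, and $dm_s/ds=|I_s|/\alpha$ for $0<s<\gamma$. Since $1/f$ is convex, Jensen's inequality gives $1/f(m_s)\le|I_s|/\alpha$. Therefore $dF(m_s)/ds\ge1$, and integration proves the claim. □
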